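# Generic Linear Convergence of the Arrow–Hurwicz Method on Curved Active Manifolds

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Arrow–Hurwicz (AH) method is Primal–Dual splitting without its extrapolation step, and it is known to oscillate on linear programs. We show that, generically, this is the only way in which it fails. Consider a finite-dimensional saddle point problem with two arbitrary closed convex terms and a bilinear coupling $L$, and constant step-sizes with $\tau\sigma\|L\|^2<2$. For almost every $L$ and linear terms admitting a saddle point, the iterates converge from every starting point, unless both subdifferentials look like those of a linear program near the solution. For semi-algebraic terms the convergence is linear. In particular, AH converges linearly on almost every semidefinite program that has a primal–dual solution, at least one constraint and fewer constraints than unknowns. The same holds for group-sparse and low-rank recovery, for almost every operator with restricted injectivity and a non-degenerate certificate. For such recovery problems we also bound the rate at a non-degenerate limit in terms of curvature. With Gaussian measurements and blocks of size at least three and comparable norms, the resulting local complexity is, up to a logarithm, the square root of that for the $\ell_1$-norm.**

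## I. Introduction

Let $R$ and $J$ be proper, lower semi-continuous (lsc) convex functions on $\mathbb R^n$ and $\mathbb R^m$, and let $L:\mathbb R^n\to\mathbb R^m$ be linear. We study the problem

$$\min_{x\in\mathbb R^n}\max_{v\in\mathbb R^m}\ R(x)+\langle c,x\rangle+\langle Lx-b,v\rangle-J^*(v).\tag{1}$$

The choice $J^*=0$ gives the constraint $Lx=b$. A pair $z^\star=(x^\star,v^\star)$ is a saddle point if

$$p^\star\stackrel{\text{def}}{=}-L^*v^\star-c\in\partial R(x^\star),\qquad q^\star\stackrel{\text{def}}{=}Lx^\star-b\in\partial J^*(v^\star).\tag{2}$$

Saddle points form a closed convex product set $\mathcal Z=\mathcal X\times\mathcal V$. Primal–Dual (PD) splitting [3] generates $z_k=(x_k,v_k)$ by

$$\left\lfloor\begin{aligned}x_{k+1}&=\mathrm{prox}_{\tau R}(x_k-\tau L^*v_k-\tau c),\\ v_{k+1}&=\mathrm{prox}_{\sigma J^*}\big(v_k+\sigma L(x_{k+1}+\theta(x_{k+1}-x_k))-\sigma b\big),\end{aligned}\right.\tag{3}$$

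with $\tau,\sigma>0$ and $\theta\in[0,1]$. This is the scheme of [1] with affine smooth terms.

For suitable step-sizes, (3) converges whenever $\theta>0$ [3], [4], [5]. Liang, Fadili and Peyré [1], [2] showed that, under partial smoothness [6] and non-degeneracy, a convergent sequence identifies the active manifolds, along which the iteration linearizes. For polyhedral functions and $\tau\sigma\|L\|^2<1$, the local rate is

$$\sqrt{1-\theta\tau\sigma s_-^2},\tag{4}$$

where $s_-$ is the smallest non-zero singular value of $L$ compressed to the two tangent spaces. For $\theta=1$, linear convergence on strictly complementary semidefinite programs (SDP) is proved in [7], [8].

All the contraction in (4) comes from $\theta$. The case $\theta=0$ is the Arrow–Hurwicz (AH) method [9]. It converges under strong convexity but oscillates on linear programs [10]. Recent work bounds its ergodic gap for matrix games and on bounded domains [11], [12], and [11] gives further examples where the iterates do not converge.

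**Contributions.** We show that curvature of an active manifold is a second source of contraction, which generically suffices by itself. Throughout, AH is run with constant step-sizes such that

$$\tau\sigma\|L\|^2<2.\tag{5}$$

- Theorem III.1, the main result, is a dichotomy for arbitrary $R,J$ and almost all data $(L,c,b)$ admitting a saddle point. Either the problem is locally a linear program, or AH converges from every starting point. The convergence is linear if $R,J$ are semi-algebraic. Corollary III.2 applies this to SDP.
- Theorem IV.1 treats exact recovery, where $b$ is not generic and the dual solution need not be unique. For the $\ell_{1,2}$ and nuclear norms, it gives global linear convergence for almost every $L$ satisfying the usual recovery condition. The limit may be degenerate.
- Theorem IV.2 extends (4), as an upper bound, to curved manifolds. It assumes equality constraints, a non-degenerate limit and a suitable ratio of step-sizes.

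**Related work.** The closest result is due to Wang and Chizat [13]. For smooth games and small step-sizes, they prove *local* convergence of gradient methods when no eigenvector of the antisymmetric part of the Jacobian lies in the kernel of its symmetric part. They also show that this is generic once the symmetric part is non-zero. We carry their idea over to non-smooth problems, arbitrary starting points and the step-sizes (5). In continuous time, limiting motions of saddle point flows are known to be linear oscillations [14]. Almost everywhere differentiability was used in [15] to obtain generic linear convergence of the proximal point algorithm.

All proofs are in the Appendix.

## II. Flat Directions and Global Convergence

As in [1], write $T_x=\mathrm{par}(\partial f(x))^\perp$, where $\mathrm{par}(C)$ is the direction of the affine hull of $C$. The orthogonal projector onto a subspace $T$ is $\mathrm P_T$.

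**Definition II.1.** Let $f$ be proper, lsc and convex on $\mathbb R^n$, and let $p\in\partial f(x)$. The set $E_f(x)$ of *flat directions* consists of those $d$ for which $f$ is finite and affine on $[x-\epsilon d,x+\epsilon d]$ for some $\epsilon>0$. We call $f$ *flat at $(x,p)$* if $E_f(x)+E_{f^*}(p)=\mathbb R^n$.

Since $x$ minimizes $f-\langle p,\cdot\rangle$, we have $d\in E_f(x)$ exactly when $x\pm\epsilon d$ lie in the convex set $\partial f^*(p)$ for some $\epsilon>0$. Hence $E_f(x)$ is a subspace. This description holds for every $p\in\partial f(x)$, and also for $f^*$. Therefore

$$\begin{gathered}E_f(x)\subseteq T_x,\qquad E_{f^*}(p)\subseteq T_x^\perp,\\ p+e\in\partial f(x+d)\quad\text{for all small } d\in E_f(x),\ e\in E_{f^*}(p).\end{gathered}\tag{6}$$

The second inclusion is an equality when $p\in\mathrm{ri}(\partial f(x))$. Flatness means that the graph of $\partial f$ coincides near $(x,p)$ with $(x+E)\times(p+E^\perp)$, where $E=E_f(x)$. This is what happens at a strictly complementary solution of a linear program. For example, with $x=U\Sigma V^\top$ a reduced SVD,

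$$\begin{aligned}\ell_1,\ \ell_\infty,\ \text{anisotropic TV}&:\ E_f(x)=T_x,\\ \ell_{1,2}&:\ E_f(x)=\{d:\ d_{b_i}\in\mathbb R\,x_{b_i}\text{ for each block }b_i\},\\ \text{nuclear norm}&:\ E_f(x)=\{UAV^\top:\ A=A^\top\},\\ \text{semidefinite cone}&:\ E_f(x)=\{d=d^\top:\ \mathrm{ran}\,d\subseteq\mathrm{ran}\,x\}.\end{aligned}$$

A *singular pair* of a linear map $B$ is a pair $(\xi,\nu)\neq0$ with $B\xi=s\nu$ and $B^*\nu=s\xi$ for some $s>0$. Then $\|\xi\|=\|\nu\|$ and $s\le\|B\|$.

**Definition II.2.** An *undamped mode* at $z^\star\in\mathcal Z$ is a non-zero pair $(\xi,\nu)\in E_R(x^\star)\times E_{J^*}(v^\star)$ such that, for some $s>0$,

$$L^*\nu-s\xi\in E_{R^*}(p^\star),\qquad L\xi-s\nu\in E_J(q^\star).\tag{7}$$

Equivalently, it is a singular pair of the compression of $L$ to $E_{R^*}(p^\star)^\perp\to E_J(q^\star)^\perp$ that consists of flat directions.

**Theorem II.3 (Global convergence).** *Suppose that $\mathcal Z\ne\emptyset$ and (5) holds. Then AH converges to a saddle point from every starting point if and only if no saddle point has an undamped mode.*

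The proof needs an auxiliary estimate in place of Fejér monotonicity. For $k\ge1$, AH produces the subgradients

$$p_k=\tfrac1\tau(x_{k-1}-x_k)-L^*v_{k-1}-c\in\partial R(x_k),\qquad q_k=\tfrac1\sigma(v_{k-1}-v_k)+Lx_k-b\in\partial J^*(v_k).\tag{8}$$

Put $\mathcal D_k(z^\star)=\langle p_k-p^\star,x_k-x^\star\rangle+\langle q_k-q^\star,v_k-v^\star\rangle$. Both terms are non-negative.

**Lemma II.4.** *Under (5), there is $C=C(\tau,\sigma,\|L\|)$ such that every AH sequence and every $z^\star\in\mathcal Z$ satisfy*

$$\sup_{k\geq 0}\|z_k-z^\star\|^2+\sum_{k\ge1}\mathcal D_k(z^\star)\le C\|z_0-z^\star\|^2.\tag{9}$$

## III. Generic Linear Convergence of AH

The map $\mathrm{prox}_R$ is the non-expansive gradient of a convex function. At almost every point it therefore has a symmetric derivative $W$ with $0\preceq W\preceq\mathrm{Id}$. Suppose this holds at $x+p$, where $p\in\partial R(x)$. Set $T=\mathrm{ran}\,W$, and call $H=(W|_T)^{-1}-\mathrm{Id}\succeq0$ the *curvature* of $R$ at $(x,p)$.

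The map $u\mapsto\mathrm{prox}_Ru+\tau(u-\mathrm{prox}_Ru)$ is a bi-Lipschitz bijection, and $\mathrm{prox}_{\tau R}$ is $\mathrm{prox}_R$ composed with its inverse. Hence, for every $\tau>0$,

$$D\,\mathrm{prox}_{\tau R}(x+\tau p)=(\mathrm{Id}+\tau H)^{-1}\mathrm P_T.\tag{10}$$

If $R$ is partly smooth and $p\in\mathrm{ri}(\partial R(x))$, then $T=T_x$, and $H$ is the Riemannian Hessian of $R-\langle p,\cdot\rangle$ on the active manifold [2].

Let $(T_1,H_1)$ and $(T_2,H_2)$ be these objects for $R$ at $(x^\star,p^\star)$ and for $J^*$ at $(v^\star,q^\star)$. When they exist, one step of (3) is differentiable at $z^\star$. Its derivative $\boldsymbol M:(\xi,\nu)\mapsto(\xi^+,\nu^+)$ is

$$\begin{aligned}\xi^+&=(\mathrm{Id}+\tau H_1)^{-1}\mathrm P_{T_1}(\xi-\tau L^*\nu),\\ \nu^+&=(\mathrm{Id}+\sigma H_2)^{-1}\mathrm P_{T_2}\big(\nu+\sigma L(\xi^++\theta(\xi^+-\xi))\big).\end{aligned}\tag{11}$$

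**Theorem III.1 (Generic dichotomy).** *Fix proper lsc convex functions $R,J$. There is a Lebesgue null set of data $(L,c,b)$ outside which the following holds. If (1) has a saddle point $z^\star$, then it is unique and $H_1,H_2$ exist. Moreover, for $\theta=0$ and all step-sizes satisfying (5):*

1) *If $R$ or $J^*$ is not flat at the saddle point, then $z_k\to z^\star$ from every starting point.*

2) *If $(H_1,H_2)\neq0$, then $\rho(\boldsymbol M)<1$ and, from every starting point,*
$$\|z_k-z^\star\|=O(\rho^k)\quad\text{for all }\rho\in\,]\rho(\boldsymbol M),1[.$$
*When $R,J$ are semi-algebraic, the hypotheses of 1) and 2) are equivalent.*

3) *If both are flat, then $E_R(x^\star)$ and $E_{J^*}(v^\star)$ have the same dimension. If it is zero, AH reaches $z^\star$ in finitely many steps. Otherwise AH fails to converge from almost every starting point near $z^\star$.*

Partial smoothness is not assumed, and a single curved direction is enough. The null set cannot be removed. Indeed, for $R=\|\cdot\|$ on $\mathbb R^2$, $c=0$ and the constraint $x_1=1$, the curvature is non-zero, yet $((1,0),1)$ is an undamped mode.

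For SDP, $R$ is the indicator function of the $N\times N$ positive semidefinite cone, $J^*=0$, and $Lx=(\langle A_i,x\rangle)_{i\le m}$.

**Corollary III.2.** *Let $1\le m<N(N+1)/2$. For almost every SDP with a primal–dual solution, AH converges linearly from every starting point under (5). For almost every solvable linear program in standard form with $m\ge1$, it fails to converge from almost every starting point near the solution.*

For a structured instance, convergence can be obtained by recombining the constraints, which does not change the problem.

**Proposition III.3.** *Let $J^*=0$ and $z^\star\in\mathrm{ri}(\mathcal Z)$. Suppose that $E_R(x^\star)=\{0\}$ or $\mathrm{ran}\,L^*\not\subseteq E_R(x^\star)+E_{R^*}(p^\star)$. Then for almost every $Q\in\mathbb R^{m\times m}$, AH applied to the constraint $QLx=Qb$ with $\tau\sigma\|QL\|^2<2$ converges from every starting point.*

*The hypothesis holds for every SDP with a primal–dual solution such that $c\notin\mathrm{span}\{A_i\}$ and $c,A_1,\dots,A_m$ have no common non-trivial invariant subspace.*

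## IV. Low Complexity Regularization

We now fix a signal $x^\natural$ and a finite-valued convex $R$, and consider

$$\min_{x\in\mathbb R^n}R(x)\quad\text{subject to}\quad Lx=Lx^\natural.\tag{12}$$

Write $T=T_{x^\natural}$, $L_T=L|_T$ and $G=L_T^*L_T$. The usual condition for exact recovery is

$$\ker L_T=\{0\},\qquad\mathrm{ran}\,L^*\cap\mathrm{ri}(\partial R(x^\natural))\ne\emptyset.\tag{13}$$

**Theorem IV.1.** *For almost every $L$, the following holds for all step-sizes satisfying (5) and all starting points.*

1) *If $E_R(x^\natural)\neq T$ and $x^\natural$ is the unique solution of (12), then AH converges to a saddle point.*

2) *Let $R$ be a sum of nuclear norms of disjoint matrix blocks partitioning the variables, such as the $\ell_{1,2}$-norm or the nuclear norm. Suppose that $x^\natural$ has a non-zero block with at least two entries, and that (13) holds. Then $\|z_k-z^\star\|=O(\rho^k)$ for some $z^\star\in\mathcal Z$ and $\rho<1$, which may depend on the starting point.*

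In contrast, take the $\ell_1$ or $\ell_\infty$-norm and $x^\natural\ne0$. Under (13), every singular pair of $L_T$ is then an undamped mode at any non-degenerate saddle point. The four compressed sensing examples of [1] thus split into two classes.

To quantify the rate, let $H\ne0$ be the curvature of $R$ at $(x^\natural,p^\star)$. Let $h_-\le h_+$ be its extreme non-zero eigenvalues, and let $s_-\le s_+$ be the extreme singular values of $L_T$. The coupling between flat and curved directions is measured by

$$\gamma=s_+^{-2}\min\{\|\mathrm P_{\mathrm{ran}H}\,G\xi\|:\ \xi\in\ker H,\ \|\xi\|=1\}\in[0,1],$$

with $\gamma=1$ if $\ker H=\{0\}$.

**Theorem IV.2.** *Let $\theta\in[0,1]$ and $\ker L_T=\{0\}$. Suppose that (3), applied to (12), converges to $z^\star=(x^\natural,v^\star)$ with $p^\star\in\mathrm{ri}(\partial R(x^\natural))$. Suppose also that $\mathrm{prox}_{\tau R}$ is $C^1$ near $x^\natural+\tau p^\star$, with derivative (10) at that point and $H\ne0$. If $\tau\sigma\|L\|^2\le\frac12$ and $\tau h_+\le\sqrt{\tau\sigma}\,s_-$, then $\|z_k-z^\star\|=O(\rho^k)$ for all $\rho\in\,]\bar\rho,1[$, where*

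$$\bar\rho=\sqrt{\frac{1-\theta\tau\sigma s_-^2}{1+\tau h_-\gamma^2/16}}.\tag{14}$$

The differentiability assumption holds when $R$ is partly smooth [2], [16]. In (14), extrapolation contributes a term of order $s_-^2/\|L\|^2$. Curvature contributes a term of order $\gamma^2(h_-/h_+)\,s_-/\|L\|$, which can be much larger.

**Corollary IV.3.** *Let $R$ be the $\ell_{1,2}$-norm with blocks of size at least three, and let $x^\natural\neq0$. Let $d=\dim T$, and let $\kappa$ be the ratio of the largest to the smallest non-zero block norm of $x^\natural$. Let $L$ be standard Gaussian with $2d\le m\le n$, and take equality in both step-size conditions of Theorem IV.2. Then, with probability at least $1-4e^{-d/200}$, for all $\theta\in[0,1]$,*

$$1-\bar\rho\ \ge\ \frac{c_0}{\kappa}\,\frac dm\,\sqrt{\frac mn},$$

*where $c_0>0$ is an absolute constant.*

Condition (13) holds with high probability for $m$ a suitable multiple of $d\log n$ [17]. Near a non-degenerate limit, each digit of accuracy then costs $O(\kappa\sqrt{n/m}\,\log n)$ iterations, even for $\theta=0$. For the $\ell_1$-norm, (4) corresponds to at least order $n/m$ iterations per digit, whatever $\theta\in[0,1]$ and $\tau/\sigma$.

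## Appendix: Proofs

### A. Proof of Lemma II.4

We use a multiplier of Zames–Falb type [18], the continuation argument of [19], and the energy conserved by the unconstrained method [20].

Translate $z^\star$ to the origin, subtract from $R,J^*$ their affine minorants with slopes $p^\star,q^\star$, and rescale the variables by $\sqrt\tau,\sqrt\sigma$. We may then assume that $\tau=\sigma=1$, $b=0$, $c=0$, $\ell=\|L\|<\sqrt2$, and that $R,J^*$ are non-negative and vanish at $0$.

For $\epsilon>0$, let $R_\epsilon=R+\frac\epsilon2\|\cdot\|^2$, and define $J^*_\epsilon$ likewise. An input $(f_k,g_k)_{k\ge1}$ determines recursively unique sequences, equal to zero for $k\le0$, such that

$$\begin{aligned}x_{k-1}-x_k-L^*v_{k-1}+f_k&=p_k\in\partial R_\epsilon(x_k),\\ v_{k-1}-v_k+Lx_k+g_k&=q_k\in\partial J^*_\epsilon(v_k).\end{aligned}\tag{15}$$

*Step 1: a weight.* Write $n_j=2j+1$. On $[0,\pi]$,

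$$(-\cos2t)_+=\sum_{j\ge0}\frac{8\sin(n_j\pi/4)}{\pi(4-n_j^2)}\,\sin(n_jt).$$

Since $\ell/2<\sin(\pi/4)$, there is a smooth $\psi\ge0$, symmetric about $\pi/2$ and compactly supported in $\{\sin t>\ell/2\}$, with $\psi(\pi/4)>0$. Put

$$\delta(t)=(-\cos 2t)_++\psi(t)=\sum_{j\geq0} d_j\sin(n_jt).$$

The coefficients of $\psi$ are $O(n_j^{-2})$, and $|\sin(n_j\pi/4)|=1/\sqrt2$. After multiplying $\psi$ by a small positive number, each $d_j$ therefore has the sign of the corresponding coefficient of $(-\cos2t)_+$. It follows that

$$\alpha\stackrel{\text{def}}{=}d_0-\sum_{j\ge1}|d_j|=\sqrt2\,\delta(\pi/4)>0.$$

*Step 2: square summable solutions.* Suppose that the input and $z$ are square summable, so that $p,q$ are too. For $j\in\mathbb Z$, put

$$\Gamma_j=\sum_k\big(\langle p_k,x_{k+j}\rangle+\langle q_k,v_{k+j}\rangle\big),\qquad\beta=\sup_j\Big|\sum_k\langle(f_k,g_k),z_{k+j}\rangle\Big|.$$

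The numbers $0\le R_\epsilon(x_k)\le\langle p_k,x_k\rangle$ are summable. Summing $\langle p_k,x_{k+j}-x_k\rangle\le R_\epsilon(x_{k+j})-R_\epsilon(x_k)$ and its analogue for $J_\epsilon^*$ gives $\Gamma_j\le\Gamma_0$.

Let $\hat x(t)=\sum_k x_ke^{-2ikt}$ and $\hat v(t)=\sum_k v_ke^{-i(2k+1)t}$, and take Hermitian products linear in the first argument. Substituting (15) and using Parseval's identity, we get $|\Gamma_j-\Lambda_j|\le\beta$, where

$$\Lambda_j=\frac2\pi\int_0^\pi w(t)\sin(n_jt)\,dt,\qquad w=\mathrm{Im}\langle L\hat x,\hat v\rangle-(\|\hat x\|^2+\|\hat v\|^2)\sin t.$$

Since $\Lambda_{-1-j}=-\Lambda_j$, we have $|\Lambda_j|\le\Gamma_0+\beta$. Also $w\le0$ where $\sin t\ge\ell/2$, and hence on the support of $\delta$. Thus

$$0\ge\sum_{j\ge0}d_j\Lambda_j\ge d_0(\Gamma_0-\beta)-\sum_{j\geq1}|d_j|(\Gamma_0+\beta)\ge\alpha\Gamma_0-2d_0\beta.$$

With $C_0=2d_0/\alpha\ge2$, this gives

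$$\epsilon\|z\|_{\ell^2}^2\le\Gamma_0\le C_0\beta.\tag{16}$$

*Step 3: continuation.* Call $\epsilon$ good if every square summable input gives a square summable $z$. Let $\|\cdot\|_N$ be the $\ell^2$-norm over $k\le N$. Pairing (15) with $z_k$ gives $(\epsilon-\ell)\|z\|_N\le\|(f,g)\|_N$. So every $\epsilon\ge2$ is good.

Let $\epsilon$ be good. Applying (16) to inputs truncated at time $N$ gives $\|z\|_N\le(C_0/\epsilon)\|(f,g)\|_N$ for every input. Now let $\epsilon(1-\frac1{2C_0})\le\epsilon'\le\epsilon$. A solution for $\epsilon'$ is a solution for $\epsilon$ with input $(f,g)+(\epsilon-\epsilon')z$. Hence $\|z\|_N\le(2C_0/\epsilon)\|(f,g)\|_N$ for all $N$, and $\epsilon'$ is good. By iteration, every $\epsilon>0$ is good.

*Step 4: conclusion.* Let $z^{\rm in}$ be the starting point. Take $(f_1,g_1)=(x^{\rm in}-L^*v^{\rm in},v^{\rm in})$ and zero input afterwards. Then (15) is AH for $R_\epsilon,J^*_\epsilon$. With $S=\sup_{k\ge1}\|z_k\|<\infty$, (16) gives $\Gamma_0\le3C_0\|z^{\rm in}\|S$.

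For $k\ge2$, the energy $\mathcal E_k=\|z_k\|^2-\langle Lx_k,v_k\rangle$ satisfies

$$\mathcal E_{k-1}-\mathcal E_k=\langle p_k,x_k+x_{k-1}\rangle+\langle q_k,v_k+v_{k-1}\rangle.\tag{17}$$

Moreover,

$$\langle p_k,x_{k-1}\rangle\le\langle p_k,x_k\rangle+R_\epsilon(x_{k-1})\le\langle p_k,x_k\rangle+\langle p_{k-1},x_{k-1}\rangle,$$

and similarly for $q_k$. Since $\mathcal E_k\to0$, summing (17) gives $(1-\ell/2)\|z_k\|^2\le\mathcal E_k\le3\Gamma_0$ for $k\geq 1$. Hence $S^2+\Gamma_0\le C\|z^{\rm in}\|^2$, with $C$ independent of $\epsilon$. As $\epsilon\to0$, each $z_k,p_k,q_k$ tends to its counterpart for $R,J^*$. This proves (9). ∎

### B. Proof of Theorem II.3

*Necessity.* Let $(\xi,\nu)$ be an undamped mode at $z^\star$. The scalar recursion

$$\alpha_{k+1}=\alpha_k-\tau s\beta_k,\qquad\beta_{k+1}=\beta_k+\sigma s\alpha_{k+1}$$

preserves the positive definite form $\alpha^2/\tau+\beta^2/\sigma-s\alpha\beta$, and its only fixed point is $0$. Put $z_k=z^\star+(\alpha_k\xi,\beta_k\nu)$. The formulas in (8) give

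$$p_{k}-p^\star=-\beta_{k-1}(L^*\nu-s\xi),\qquad q_{k}-q^\star=\alpha_{k}(L\xi-s\nu).$$

By (6) and (7), the inclusions in (8) hold when $(\alpha_0,\beta_0)\ne0$ is small. So $z_k$ is an AH sequence that does not converge.

*Sufficiency.* Denote the continuous AH map by $z\mapsto z^+=(x^+,v^+)$. Let $p(z)\in\partial R(x^+)$ and $q(z)\in\partial J^*(v^+)$ be given by (8). By Lemma II.4, the cluster points of an AH sequence form a non-empty compact invariant set. This set carries an invariant probability measure, by the Krylov–Bogolyubov theorem. Its support $K$ satisfies $K^+=K$. Denoting means by bars, invariance gives $\bar p=-L^*\bar v-c$ and $\bar q=L\bar x-b$.

Let $z^\star\in\mathcal Z$ and $z\in K$. Since $\mathcal D_k(z^\star)\to0$, we have $\langle p(z)-p^\star,x^+-x^\star\rangle=0$. This product is the sum of the Fenchel–Young gaps of $R$ at $(x^+,p^\star)$ and $(x^\star,p(z))$, so both gaps vanish. The same applies to $J^*$. Thus

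$$x^+\in\partial R^*(p^\star),\quad p(z)\in\partial R(x^\star),\quad v^+\in\partial J(q^\star),\quad q(z)\in\partial J^*(v^\star).\tag{18}$$

Averaging (18) shows that $(\bar x,v^\star)$ and $(x^\star,\bar v)$ satisfy (2). Hence $\bar z\in\mathcal Z$, and we may take $z^\star=\bar z$ in (18).

The mean of a compactly supported probability measure lies in the relative interior of the convex hull of its support. So (18) and $K^+=K$ imply, for $z\in K$,

$$x-\bar x\in E_R(\bar x),\quad p(z)-\bar p\in E_{R^*}(\bar p),\quad v-\bar v\in E_{J^*}(\bar v),\quad q(z)-\bar q\in E_J(\bar q).$$

Let $B=\mathrm P_{E_{J^*}(\bar v)}L\,\mathrm P_{E_R(\bar x)}$. Projecting (8) and using the orthogonality in (6), we obtain on $K$

$$\begin{aligned}x^+&=x-\tau B^*(v-\bar v),&\qquad(L^*-B^*)(v-\bar v)&\in E_{R^*}(\bar p),\\ v^+&=v+\sigma B(x^+-\bar x),&(L-B)(x^+-\bar x)&\in E_J(\bar q).\end{aligned}$$

Let $U_1$ and $U_2$ be the spans of $x-\bar x$ and $v-\bar v$ over $z\in K$. The left column gives $B^*U_2\subseteq U_1$ and $BU_1\subseteq U_2$. By the right column, any singular pair of $B:U_1\to U_2$ is an undamped mode at $\bar z$. There is none, so this restriction and its adjoint vanish.

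Thus $K$ consists of fixed points, and some cluster point is a saddle point. Applying (9) from iterates arbitrarily close to it shows that the whole sequence converges. ∎

### C. Proofs of Section III

**Lemma A.1.** *Let $T_1,T_2$ be Euclidean spaces, and let $\mathcal K\subset T_1$ be a closed cone of measure zero. For almost every linear $B:T_1\to T_2$, no singular pair $(\xi,\nu)$ of $B$ has $\xi\in\mathcal K$.*

*Proof.* Let $B$ be standard Gaussian, and let $O$ be an independent uniform orthogonal map of $T_1$. Almost surely the non-zero singular values of $B$ are simple, so the vectors $\xi$ lie on finitely many lines. The corresponding lines of $BO$ are uniformly distributed, so they almost surely meet $\mathcal K$ only at $0$. Finally, $BO$ has the same law as $B$. ∎

The lemma applies symmetrically to $\nu$. It also applies to compressions of almost every $L$ to fixed subspaces, since compression is a linear surjection.

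**Proof of Theorem III.1.** For $(u,w)\in\mathbb R^n\times\mathbb R^m$, set $x=\mathrm{prox}_Ru$, $p=u-x$, $v=\mathrm{prox}_{J^*}w$ and $q=w-v$. Define

$$\Psi(L,u,w)=(L,\ -p-L^*v,\ Lx-q).$$

This map is locally Lipschitz between spaces of equal dimension. The preimages of $(L,c,b)$ correspond bijectively to the saddle points of (1). We claim that the following sets of triples $(L,u,w)$ are null.

(a) *One of the two proximity operators has no symmetric derivative at its argument.* This was noted in Section III.

(b) *One of the functions is not flat, and there is an undamped mode.* Fix $(u,w)$, and suppose for instance that $R$ is not flat. Then $E_R(x)$ is a proper subspace of $E_{R^*}(p)^\perp$, so Lemma A.1 excludes almost every $L$. To apply Fubini's theorem, note that

$$\begin{aligned}d\in E_R(x)&\iff\mathrm{prox}_R(u\pm d/i)=x\pm d/i\ \text{ for some integer }i\ge1,\\ e\in E_{R^*}(p)&\iff\mathrm{prox}_R(u\pm e/i)=x\ \text{ for some integer }i\ge1.\end{aligned}$$

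The triples with an undamped mode therefore form a $\sigma$-compact set. Flatness is an open condition on $(u,w)$, so the set in question is Borel.

(c) *$(H_1,H_2)\ne0$, and $\mathrm P_{T_2}L|_{T_1}$ has a singular pair in $\ker H_1\times\ker H_2$.* This condition is semi-algebraic in $L$ and the two derivatives, hence Borel. Lemma A.1 and Fubini's theorem apply again.

(d) *For semi-algebraic $R,J$: $H_1=0$ and $H_2=0$, but one of the functions is not flat.* Outside a closed semi-algebraic null set, $\mathrm{prox}_R=\nabla\phi$ with $\phi$ of class $C^3$. The set where $W=\nabla^2\phi$ is a projector is semi-algebraic, so its boundary is null. In its interior, differentiating $W^2=W$ shows that the symmetric trilinear form $D^3\phi$ vanishes whenever two of its arguments lie in the same eigenspace of $W$. There are at most two eigenspaces, so $D^3\phi=0$. Hence $\mathrm{prox}_R$ is locally affine with a projector as linear part, and $R$ is flat. The same holds for $J^*$.

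The images of these sets under $\Psi$ are null. So is the set of critical values of $\Psi$, by the area formula. Take $(L,c,b)$ outside all of them, and let $z^\star$ be a saddle point.

For $\theta=0$, $\boldsymbol M$ is itself the AH map of the convex problem with operator $L$, zero linear terms, and

$$\tilde R=\iota_{T_1}+\tfrac12\langle H_1\cdot,\cdot\rangle,\qquad\tilde J^*=\iota_{T_2}+\tfrac12\langle H_2\cdot,\cdot\rangle,$$

where $\iota$ denotes an indicator function. The proximity operators of $\tilde R,\tilde J^*$ are the derivatives of those of $R,J^*$. A fixed vector $(\xi,\nu)$ of $\boldsymbol M$ therefore gives the element $(0,\xi-L^*\nu,\nu+L\xi)$ of $\ker D\Psi=\{0\}$, which forces $(\xi,\nu)=0$. A second saddle point would give a segment of fixed points of the AH map, and hence a non-zero fixed vector of $\boldsymbol M$. So $z^\star$ is unique.

1) By (b), there is no undamped mode. Apply Theorem II.3.

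2) A flat function has zero curvature, so $z_k\to z^\star$ by 1). At every saddle point of the linearized problem, the flat directions of $\tilde R,\tilde R^*,\tilde J^*,\tilde J$ are $\ker H_1,T_1^\perp,\ker H_2,T_2^\perp$. By (c), that problem has no undamped mode. By Theorem II.3, every orbit of $\boldsymbol M$ converges, necessarily to $0$. Thus $\rho(\boldsymbol M)<1$. The rate follows from

$$z_{k+1}-z^\star=\boldsymbol M(z_k-z^\star)+o(\|z_k-z^\star\|),$$

using a norm in which $\|\boldsymbol M\|<\rho$. The semi-algebraic assertion follows from (d).

3) Here $T_1=E_R(x^\star)$, $T_2=E_{J^*}(v^\star)$, both curvatures vanish, and the AH map equals $z^\star+\boldsymbol M(z-z^\star)$ near $z^\star$. Since $\boldsymbol M$ has no non-zero fixed vector, $\mathrm P_{T_2}L|_{T_1}$ and its adjoint are injective. So the dimensions agree.

If they are zero, there is no undamped mode and $\boldsymbol M=0$, which gives finite termination. Otherwise, $\boldsymbol M$ maps into $T_1\times T_2\ne\{0\}$. On that space it preserves the positive definite form $\|\xi\|^2/\tau+\|\nu\|^2/\sigma-\langle L\xi,\nu\rangle$, by the computation giving (17). An orbit starting near $z^\star$ and outside $z^\star+\ker\boldsymbol M$ thus stays on a small ellipsoid around the only saddle point. ∎

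**Proof of Corollary III.2.** The function $J^*=0$ is flat, with $E_{J^*}=\mathbb R^m$. For SDP, $E_R(x^\star)$ and $E_{R^*}(p^\star)$ consist of the symmetric matrices supported on the orthogonal subspaces $\mathrm{ran}\,x^\star$ and $\mathrm{ran}\,p^\star$. So $R$ is flat only if one of these ranges is $\mathbb R^N$. Part 3) would then give $m\in\{0,N(N+1)/2\}$. Hence part 2) applies. For the non-negative orthant, the curvature is zero wherever it exists, so part 3) applies with dimension $m$. ∎

**Proof of Proposition III.3.** Put $E=E_R(x^\star)$ and $S=E_{R^*}(p^\star)$. An invertible $Q$ changes neither the primal solutions $x$ nor the subgradients $p$ in (2). Since $z^\star\in\mathrm{ri}(\mathcal Z)$, convexity gives $E_R(x)\subseteq E$ and $E_{R^*}(p)\subseteq S$ at every saddle point. If $E=\{0\}$, there is no undamped mode.

Otherwise, let $Y=\mathrm P_{S^\perp}(\mathrm{ran}\,L^*)$. By hypothesis, $E\cap Y$ is a proper subspace of $Y$. An undamped mode satisfies $QL\xi=s\nu$ and $s\xi=\mathrm P_{S^\perp}L^*Q^*\nu$. It is therefore a singular pair of $QL|_Y$ with $\xi\in E\cap Y$. Since $L$ is injective on $Y$, the linear map $Q\mapsto QL|_Y$ is onto. Lemma A.1 and Theorem II.3 give the first assertion.

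For SDP, suppose that all $A_i$ lie in $E+S$. Then so does $c=-p^\star-L^*v^\star$, and $\mathrm{ran}\,x^\star$ is a common invariant subspace. If it is $\mathbb R^N$, then $p^\star=0$ and $c\in\mathrm{span}\{A_i\}$, which is excluded. So it is $\{0\}$, and $E=\{0\}$. ∎

### D. Proof of Theorem IV.1

1) A saddle point exists because $R$ is finite-valued. By (6), an undamped mode at any $(x^\natural,v^\star)$ is a singular pair of $L_T$ with $\xi\in E_R(x^\natural)$. Apply Lemma A.1 and Theorem II.3.

2) View $x$ as a block diagonal matrix, so that $R(x)=\|x\|_*$. Let $x^\natural=U\Sigma V^\top$ be a reduced SVD. Then

$$\partial R(x^\natural)=\{UV^\top+Z:\ Z\in T^\perp,\ \|Z\|_{\rm op}\le1\}.$$

In orthonormal bases extending $U$ and $V$, elements of $T$ have the form $\xi=\begin{pmatrix}\xi_{11}&\xi_{12}\\ \xi_{21}&0\end{pmatrix}$. By the assumption on $x^\natural$,

$$\mathcal K=\{\xi\in T:\ \xi_{11}=\xi_{11}^\top,\ \|\xi_{12}\|=\|\xi_{21}\|\}$$

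is a proper algebraic cone in $T$, and it contains $E_R(x^\natural)$. By Lemma A.1, we may assume that no eigenvector of $G\succ0$ lies in $\mathcal K$.

By (13), there is $\hat z=(x^\natural,\hat v)\in\mathcal Z$ such that $\hat p=-L^*\hat v$ satisfies $\|\mathrm P_{T^\perp}\hat p\|_{\rm op}=1-\delta_0<1$. Then

$$R(x)-\langle\hat p,x\rangle\ge\delta_0\|\mathrm P_{T^\perp}x\|\quad\text{for all }x.\tag{19}$$

Together with $\ker L_T=\{0\}$, this shows that $x^\natural$ is the unique solution. By 1), $z_k$ converges to some $z^\star=(x^\natural,v^\star)$. Put

$$\epsilon_k=\|z_k-z^\star\|,\qquad\xi_k=\mathrm P_T(x_k-x^\natural),\qquad\eta_k=\mathrm P_{T^\perp}x_k,\qquad e_k^2=\mathcal D_k(z^\star)+\|\eta_k\|^2.$$

Constants below do not depend on the iteration indices.

*Step 1: tails of $e_k$.* Since $\langle p_j,x_j\rangle=R(x_j)$ and $q_j=0$,

$$\mathcal D_j(z^\star)=\big(R(x_j)-\langle p^\star,x_j\rangle\big)+\big(R(x^\natural)-\langle p_j,x^\natural\rangle\big),\tag{20}$$

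and both terms are non-negative. The same formula for $\hat z$, together with (19), gives

$$\delta_0\|\eta_j\|\le\mathcal D_j(\hat z)=\mathcal D_j(z^\star)+\tfrac1\sigma\langle\hat v-v^\star,v_j-v_{j-1}\rangle.$$

Sum over $j>k$ and apply (9) from $z_k$. This gives $\sum_{j>k}\|\eta_j\|\le C\epsilon_k$, and hence

$$\sum_{j>k}e_j^2\le C\epsilon_k^2.\tag{21}$$

*Step 2: curved components.* Let $x=\sum_i\lambda_iu_iw_i^\top$ be an SVD, and let $\|p\|_{\rm op}\le1$. Then

$$\|px^\top-(xx^\top)^{1/2}\|^2=\sum_i\lambda_i^2\|pw_i-u_i\|^2\le2\|x\|_{\rm op}\big(R(x)-\langle p,x\rangle\big).$$

The same bound holds for $\|p^\top x-(x^\top x)^{1/2}\|^2$. Apply these bounds to $(x^\natural,p_j)$ and $(x_j,p^\star)$, and use (20). We obtain

$$\mathrm P_T(p_j-p^\star)=O(e_j),\qquad\mathcal N\xi_j=O(e_j),\tag{22}$$

where $\mathcal N\xi=(p^\star\xi^\top-\xi p^{\star\top},\ p^{\star\top}\xi-\xi^\top p^\star)$, so that $\mathcal Nx^\natural=0$.

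Write $p^\star=\mathrm{diag}(\mathrm{Id},Z)$. If $\xi\in T$ and $\mathcal N\xi=0$, then $\xi_{11}$ is symmetric, $\xi_{21}=Z\xi_{12}^\top$ and $\xi_{12}^\top=Z^\top\xi_{21}$. Since $\|Z\|_{\rm op}\le1$, it follows that $T\cap\ker\mathcal N\subseteq\mathcal K$, even when $p^\star$ is degenerate.

*Step 3: all primal components.* By (8) and (22),

$$\tau\sigma G\xi_j=-(\xi_{j+1}-2\xi_j+\xi_{j-1})+O(e_j+e_{j+1}).$$

Induction on $i$ gives $\mathcal NG^i\xi_j=O\big(\sum_{|l-j|\le i}e_l\big)$ for $j>i$.

Let $d=\dim T$. By the Cayley–Hamilton theorem, $\bigcap_{i<d}\ker(\mathcal NG^i)$ is a $G$-invariant subspace. It lies in $\mathcal K$, so it contains no eigenvector of $G$ and is trivial. (This is the classical observability test of control theory.) Hence $\xi_j=O\big(\sum_{|l-j|<d}e_l\big)$, and (21) gives

$$\sum_{j\ge k+d}\|x_j-x^\natural\|^2\le C\epsilon_k^2.$$

*Step 4: the dual variable.* Put $a_j=\|x_{j+1}-x_j\|+e_{j+1}$. By (8) and (22),

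$$L_T^*(v_j-v^\star)=O(a_j),\qquad\|\mathrm P_{T^\perp}L^*v_j\|_{\rm op}\le1+O(a_j).$$

A correction of $v_j$ of size $O(a_j)$ makes the first quantity zero. A convex combination with $\hat v$, with weight $O(a_j/\delta_0)$, then makes the second at most one. So $\mathrm{dist}(v_j,\mathcal V)=O(a_j)$.

*Step 5: conclusion.* Lemma II.4 gives $\epsilon_j\le C\,\mathrm{dist}(z_j,\mathcal Z)$, and $\epsilon_j\le C\epsilon_k$ for $j\ge k$. With Steps 3 and 4, the tails $S_k=\sum_{j\ge k}\epsilon_j^2$ satisfy

$$S_k\le C\epsilon_k^2=C(S_k-S_{k+1}).$$

Hence $S_k$ decreases geometrically. ∎

### E. Proofs of Theorem IV.2 and Corollary IV.3

Here $T_2=\mathbb R^m$ and $H_2=0$ in (11). The range of $\boldsymbol M$ lies in the direct sum of the invariant subspaces $T\times\mathrm{ran}\,L_T$ and $\{0\}\times\ker L_T^*$. On the second, $\boldsymbol M$ is the identity. On the first, $1$ is not an eigenvalue, because $L_T$ is injective.

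Let $\mu=1+y\notin\{0,1\}$ be an eigenvalue with eigenvector $(\xi,\nu)$. Then $\xi$ is non-zero and lies in the complexification of $T$. Normalize $\|\xi\|=1$. Eliminating $\nu$ gives

$$\big(y^2\,\mathrm{Id}+\tau\mu yH+\tau\sigma\lambda G\big)\xi=0,\qquad\lambda=1+(1+\theta)y.\tag{23}$$

Put $a=\tau\langle H\xi,\xi\rangle$ and $g=\tau\sigma\langle G\xi,\xi\rangle>0$. The step-size conditions give $a^2\le g\le\frac12$. Pairing (23) with $\xi$ yields

$$(1+a)y^2+(a+(1+\theta)g)\,y+g=0.$$

The discriminant is at most $a^2-4g(1-g)<0$. So the roots are $y$ and $\bar y$, and

$$|y|^2=\frac g{1+a},\qquad|\mu|^2=\frac{1-\theta g}{1+a},\qquad|\lambda|^2=\frac{1-\theta a}{1+a}.$$

Write $\xi=\xi'+\xi''$ with $\xi'\in\ker H$ and $\xi''\in\mathrm{ran}\,H$, and let $g_+=\tau\sigma s_+^2$. Projecting (23) onto $\mathrm{ran}\,H$ and using $\tau h_+\le\sqrt{g_+}$, we get

$$|\lambda|\,g_+\gamma\,\|\xi'\|\le\Big(\frac{2g_+}{1+a}+|\lambda|\,g_+\Big)\|\xi''\|.$$

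Since $(1+a)|\lambda|\ge\sqrt{1-a^2}\ge1/\sqrt2$, this gives $\gamma\|\xi'\|\le(1+2\sqrt2)\|\xi''\|$. Hence $\gamma^2\le16\|\xi''\|^2$, so $a\ge\tau h_-\gamma^2/16$ and $|\mu|\le\bar\rho$.

We may assume $\bar\rho<1$. Then $\boldsymbol M^k$ converges to a projector $\boldsymbol M^\infty$ onto $\{0\}\times\ker L_T^*$. Since $p^\star\in\mathrm{ri}(\partial R(x^\natural))$, the point $\tilde z_k=z^\star+\boldsymbol M^\infty(z_k-z^\star)$ is a saddle point for large $k$. Put $r_k=z_k-\tilde z_k$. The iteration is $C^1$ near $z^\star$, so $z_{k+1}-\tilde z_k=\boldsymbol Mr_k+o(\|r_k\|)$. Therefore

$$r_{k+1}=(\boldsymbol M-\boldsymbol M^\infty)r_k+o(\|r_k\|),\qquad z_{k+1}-z_k=O(\|r_k\|).$$

The first relation gives $r_k=O(\rho^k)$. Summing the second proves the theorem. ∎

For the corollary, on each non-zero block $H$ is the projector onto $(x^\natural_{b_i})^\perp$ divided by $\|x^\natural_{b_i}\|$. So $h_+/h_-=\kappa$ and $d'=\dim\ker H\le d/3$.

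The restrictions $L'$ and $L''$ of $L$ to $\ker H$ and $\mathrm{ran}\,H$ are independent Gaussian matrices. Hence $L''^*L'=\Xi\,(L'^*L')^{1/2}$, where $\Xi$ is a standard Gaussian $(d-d')\times d'$ matrix. It follows that $\gamma\ge s_{\min}(\Xi)\,s_-/s_+^2$.

For a standard Gaussian $k\times l$ matrix with $k\ge l$, each of the bounds $s_{\min}\ge\sqrt k-\sqrt l-t$ and $s_{\max}\le\sqrt k+\sqrt l+t$ fails with probability at most $e^{-t^2/2}$ [21]. Take $t=\sqrt d/10$. With the stated probability,

$$s_-\ge0.2\sqrt m,\qquad s_+\le2\sqrt m,\qquad\|L\|\le3\sqrt n,\qquad s_{\min}(\Xi)\ge0.1\sqrt d.$$

Substituting these bounds and $\tau h_-=s_-/(\sqrt2\,\kappa\|L\|)$ into (14) completes the proof. ∎
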